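\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{The optimal transient of linear switching control\\ without candidate models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stabilization of an unknown, partially-observed linear plant of arbitrary dimension, given $N$ linear controllers of which at least one is stabilizing. No candidate models are available. Trying the controllers in turn produces a transient of size $\exp(\Theta(N))$. We show that the best possible transient is a stretched exponential, $\exp(N^{1-\Theta(1/H)})$, where $H$ is the dwell time of the stabilizing loop. For the upper bound, we use random probes to determine how every controller would have behaved on a recorded interval. The number of probes is sublinear in both $N$ and the number of inputs, and does not depend on the state or output dimension. The lower bound holds for every causal randomized strategy, even with full state measurement, no noise and unlimited inputs. Deterministic strategies, and strategies that only switch, cannot improve on $\exp(\Theta(N))$.
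\end{abstract}

\section{Introduction}

Switching control stabilizes an unknown plant by choosing online among finitely many candidate controllers. Its price is the transient. Each destabilizing candidate that is tried can multiply the state by a constant, so a search through $N$ candidates can multiply it by $\exp(\Theta(N))$.

Sun and Jadbabaie~\cite{SJ24} gave a non-asymptotic analysis of a two-stage scheme for this problem. The first stage applies an energy test to one controller after another, and takes a time quadratic in $N$. The second injects a random input and tests $N$ candidate models at once, in a time logarithmic in $N$. This contrast suggests a question. Can a random input also carry out the \emph{energy test} for all controllers at once, with no models at all? More generally, how small can the transient be when only the controllers are known?

We consider a plant and $N\ge2$ candidate controllers,
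\begin{align*}
x_{t+1}&=Ax_t+Bu_t+w_t, & y_t&=Cx_t+\eta_t,\\
\xi_{t+1}&=E_j\xi_t+F_jy_t, & u_t&=J_j\xi_t+K_jy_t \qquad (j\in[N]),
\end{align*}
with $x_t\in\RR^{d_x}$, $u_t\in\RR^{d_u}$ and $y_t\in\RR^{d_y}$. The $j$th closed loop has the state matrix
\[
\widetilde A_j=\begin{bmatrix}A+BK_jC&BJ_j\\F_jC&E_j\end{bmatrix}.
\]
Fix $L\ge1$, $\rho\in(0,1)$ and $H\ge0$.

\begin{assumption}\label{as:bounded}
The matrices $A,B,C,E_j,F_j,J_j,K_j$ have operator norm at most $L$. The vectors $x_0,w_t,\eta_t$ are fixed in advance and have norm at most $1$.
\end{assumption}

\begin{assumption}\label{as:stable}
For some unknown index $\star$, we have $\norm{\widetilde A_\star^{\,t}}\le\rho^{\,t-H}$ for all $t\ge0$.
\end{assumption}

Assumption~\ref{as:stable} is the usual bound $\kappa\rho^t$ with $\kappa=\rho^{-H}$. Thus $H$ is the classical \emph{dwell time}, after which the stabilizing loop has absorbed its overshoot. We impose no further observability, controllability or separation condition.

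A \emph{supervisor} is any causal, possibly randomized, rule for choosing $u_t$ from the measurements. It knows the controllers and $(L,\rho,H)$. Let $\Gamma(N,d_u)$ be the infimum of the numbers $\Gamma$ with the following property: every list of $N$ controllers for $d_u$ inputs has a supervisor such that
\[
\PP\Big(\sup_{t\ge0}\norm{x_t}\le\Gamma\Big)\ge\tfrac12
\]
whenever Assumptions~\ref{as:bounded} and~\ref{as:stable} hold. All other dimensions are unrestricted.

\begin{theorem}\label{thm:main}
Let $L\ge3$, $\rho\in(0,1)$ and $D=\min(N,d_u)$. If $H\ge H_0(L,\rho)$ and $D\ge D_0(L,\rho,H)$, then
\[
D^{\,1-21/H}\ \le\ \log\Gamma(N,d_u)\ \le\ D^{\,1-1/(9H)}\log^4N .
\]
In particular, when the number of inputs is unrestricted, the optimal transient is $\exp(N^{1-\Theta(1/H)})$.
\end{theorem}

\paragraph{Contributions.}
\begin{enumerate}[wide,label=\arabic*)]
\item Section~\ref{sec:audit} computes the outcome of an energy test of length $h$ for all $N$ controllers from $O(D^{1-1/(2h)}\log N)$ probes. The probes lie on a single trajectory of a possibly unstable plant.
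\item Section~\ref{sec:upper} turns this into a supervisor whose transient is subexponential in $N$ for \emph{every} $(L,\rho,H)$. Its steady-state bound does not depend on $N$.
\item Section~\ref{sec:lower} constructs plants on which no supervisor can slow the open-loop growth during the first $N^{1-O(1/H)}$ steps.
\item Section~\ref{sec:implications} shows that both randomization and probing are needed to beat exhaustive search.
\end{enumerate}

\subsection{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm. Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $(L,\rho,H)$. The exception is in exponents written $O(1/H)$ or $\Theta(1/H)$, where they are absolute. A \emph{$k$-frame} is an $N\times k$ matrix with orthonormal columns. A frame or an orthogonal matrix is \emph{uniform} if it has the rotation-invariant distribution.

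\subsection{Literature Review}
Stabilization by searching a list of controllers goes back to M{\aa}rtensson~\cite{Mar85} and to Fu and Barmish~\cite{FB86}. Unfalsified control~\cite{ST97} also works without models. The closest quantitative result is that of Li et al.~\cite{Li23}, for fully-observed nonlinear plants. Their transient is exponential in the number of non-stabilizing candidates, and they ask whether the structure of the controllers can reduce this term. Theorem~\ref{thm:main} answers this question for linear plants and controllers, when inputs outside the list are allowed.

Estimator-based supervision~\cite{Mor96} assumes a list of models as well. In that setting, the bound of~\cite{SJ24} was improved to $O(N\log^2N)$ steps, with a transient $\exp(O(N\log N))$, in~\cite{SJ26a}. In~\cite{SJ26b}, the factor $N$ in the number of steps is replaced by the independence number of a graph built from the models. These methods also identify the plant, which we do not attempt. With no list of either kind, Chen and Hazan~\cite{CH21} showed that a cost exponential in the dimension is unavoidable.

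We borrow several ideas. Probes that dominate the current state are used in~\cite{CH21}. Random-sign sketches with median amplification come from~\cite{AMS99}, and eliminating a constant fraction of the candidates per mistake is the principle of the halving algorithm~\cite{Lit88}. Lemma~\ref{lem:adaptive} is standard in lower bounds for matrix--vector queries~\cite{SAR18,BHSW20}. Our hard plants were suggested by key-alternating ciphers~\cite{CS14} and $k$-fold Forrelation~\cite{AA18}, where alternating oracles with other maps also leads to query exponents that tend to one.

\section{Mathematical Preliminaries}

The upper bound rests on the fact that a sketch can have a large error in norm while its error in each fixed direction is small.

\begin{lemma}\label{lem:sketch}
Let $v$ lie in a subspace of dimension at most $D$. Let $g_1,\dots,g_q$ have independent uniform $\pm1$ coordinates in an orthonormal basis of that subspace, and set $\Delta=\frac1q\sum_i g_ig_i^\top v-v$. Then, for every vector $\phi$,
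\[
\EE\inner{\phi}{\Delta}^2\le\frac{2\norm{\phi}^2\norm{v}^2}{q},
\qquad
\EE\norm{\Delta}^2\le\frac{2D\norm{v}^2}{q}.
\]
\end{lemma}
\begin{proof}
In the chosen basis, $g_ig_i^\top v$ has mean $v$ and covariance $\norm v^2I+vv^\top-2\,\mathrm{diag}(v_1^2,v_2^2,\dots)\preceq2\norm v^2I$.
\end{proof}

The lower bound uses the following standard facts~\cite{DS01,Ver12}. Let $X$ be an $a\times b$ matrix with independent $\mathcal N(0,1/N)$ entries. Then $\EE\norm X\le(\sqrt a+\sqrt b)/\sqrt N$, and $\EE\,\sigma_{\min}(X)\ge(\sqrt a-\sqrt b)/\sqrt N$ if $a\ge b$. A function of $X$ that is $1$-Lipschitz in $\norm\cdot_F$ has variance at most $1/N$. It deviates from its mean by more than $t$, on a given side, with probability at most $e^{-Nt^2/2}$. Finally, if $U$ is a $T$-frame and $V$ is an independent $k$-frame, and one of them is uniform, then
\begin{equation}\label{eq:corner}
\PP(\norm{U^\top V}>\alpha)\le2\cdot9^{T+k}e^{-N\alpha^2/8}.
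\end{equation}
This follows from concentration on the sphere and a union bound over two $1/4$-nets.

\begin{lemma}\label{lem:adaptive}
Let $X_1,\dots,X_p$ be independent random matrices with $N$ columns, each with a law invariant under right multiplication by orthogonal matrices. In each of $T\le N$ rounds, every $X_l$ is multiplied by a unit vector. This vector is orthogonal to the earlier queries to $X_l$ and is a function of the answers from earlier rounds. Then there are orthogonal matrices $\overline U_l$, determined by the answers, whose first $T$ columns are the queries and for which $(X_l\overline U_l)_l$ has the law of $(X_l)_l$.
\end{lemma}
\begin{proof}
Start from $\overline U_l=I$. In round $i$, rotate columns $i,\dots,N$ of $\overline U_l$ so that column $i$ becomes the new query. These rotations depend only on the first $i-1$ columns of the matrices $X_l\overline U_l$. Given those columns, the law of the remaining ones is invariant under the rotations. So each round preserves the joint law.
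\end{proof}

\section{Testing All Controllers at Once}\label{sec:audit}

\subsection{Problem setup}
The state is hidden, so we track the measured signal $\zeta_t=(y_t,u_t)$ through the \emph{monitor}
\[
s_t=\max\{\sqrt{e_t},\beta\},\qquad e_t=\sum_{i<t}\rho^{\,t-1-i}\norm{\zeta_i}^2,
\]
where $\beta\ge1$ is a constant chosen below. Time is divided into \emph{episodes} of length $h$, where $h$ is the least integer such that
\begin{equation}\label{eq:h}
240\,L^4\kappa^2(1-\rho)^{-3/2}\rho^{(h-1)/2}\le1,\qquad\kappa=\rho^{-H}.
\end{equation}
Note that $h-4H$ is bounded in terms of $L$ and $\rho$ alone. For a record of one episode, put $\norm\zeta_\rho^2=\sum_{l<h}\rho^{\,h-1-l}\norm{\zeta_l}^2$, and let $\inner\cdot\cdot_\rho$ be the corresponding inner product.

A \emph{trial} of controller $j$ runs it for one episode from zero internal state. For the episode starting at time $t$, let $\zeta^j$ be the record that a trial of $j$ would produce under the actual disturbances, divided by $s_t$. The \emph{score} of $j$ is $f_j=\norm{\zeta^j}_\rho$. We say that $j$ \emph{fails} in this episode if $f_j>0.4$.

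\begin{lemma}\label{lem:monitor}
There are constants $\beta\ge1$ and $\Lambda\ge2$ such that, whatever inputs were applied earlier:
\begin{enumerate}[label=(\alph*)]
\item $\norm{x_t}\lesssim s_t$ at all times.
\item In every episode, $f_\star\le0.2$, and $f_j\le\Lambda-1$ for all $j$.
\item A trial gives $s_{t+h}\le\Lambda s_t$. If it does not fail, it gives $s_{t+h}\le\max\{s_t/2,\beta\}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:monitor}.

\subsection{Instability detection for a finite collection}
A trial reveals one score, and we want the other $N-1$. Let $(\bar y_l,\bar u_l)_{l<h}$ be the record of a past trial, divided by the monitor at its start. With the Markov parameters $G_k=CA^{k-1}B$, the record $\zeta^j=(y^j,u^j)$ for that episode satisfies
\begin{equation}\label{eq:counterfactual}
y^j_l=\bar y_l+\sum_{i<l}G_{l-i}(u^j_i-\bar u_i),
\end{equation}
where $u^j$ is the response of controller $j$ to $y^j$.

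The matrices $G_k$ are unknown, but the plant can multiply a vector by them. Fix an integer $q$. A \emph{probe} along $g$ is an episode, starting at some later time $t$, whose first input is $\sqrt q\,s_tg$ and whose other inputs are zero. By Lemma~\ref{lem:monitor}(a), it returns
\begin{equation}\label{eq:probe}
\gamma_k(g):=\frac{y_{t+k}}{\sqrt q\,s_t}=G_kg+\varepsilon_k(g),
\qquad\norm{\varepsilon_k(g)}\lesssim q^{-1/2}\qquad(1\le k<h).
\end{equation}
Algorithm~\ref{alg:sweep} simulates all $N$ loops together, with $q$ probes per simulated step.

\begin{algorithm}[ht]
\caption{One sweep over a recorded trial}\label{alg:sweep}
\begin{algorithmic}[1]
\State Start a simulated copy of each controller from zero internal state.
\For{$l=0,\dots,h-1$}
\State For each $j$, set $\hat y^j_l=\bar y_l+\sum_{i<l}\hat G_{i,l-i}\,v^j_i$.
\State Feed $\hat y^j_l$ to copy $j$, call its output $\hat u^j_l$, and set $v^j_l=\hat u^j_l-\bar u_l$.
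\State Draw $q$ independent sign vectors $g$ in an orthonormal basis of $\mathrm{span}\{v^1_l,\dots,v^N_l\}$.
\State Probe along each $g$, and set $\hat G_{l,k}=\frac1q\sum_g\gamma_k(g)g^\top$ for $1\le k<h$.
\EndFor
\State \Return $\hat\zeta^j=(\hat y^j,\hat u^j)$ for all $j$.
\end{algorithmic}
\end{algorithm}

An \emph{audit} at level $\delta'$ performs $\lceil8\log(N/\delta')\rceil$ pairs of sweeps. Each pair, with outputs $\hat\zeta^j$ and $\check\zeta^j$, gives the estimate $\inner{\hat\zeta^j}{\check\zeta^j}_\rho$ of $f_j^2$. The audit \emph{flags} $j$ if the median of these estimates exceeds $0.1$.

\begin{proposition}\label{prop:audit}
Let $q=\lceil c\,D^{1-1/(2h)}\rceil$ for a sufficiently large constant $c$. Given any history, with probability at least $1-\delta'$, an audit flags every controller that fails in the recorded episode and does not flag $\star$. It uses $O(q\log(N/\delta'))$ probes, each of which multiplies the monitor by at most $O(D)$.
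\end{proposition}

For large $D$, the probes are too few to estimate the Markov parameters, and the simulated records can be much longer than the true ones. Their inner products are nevertheless accurate.

\begin{proof}[Proof sketch]
Put $r=1+D/q$. By Lemma~\ref{lem:sketch}, each simulated step multiplies the mean squared length by $O(r)$. So a sweep has mean squared length $O(r^h)$, while its mean squared error in a fixed direction is $O(r^{h-1}/q)$. For the second sweep of a pair, the first is a fixed direction. The estimate therefore has mean squared error $O(r^{2h-1}/q)$, which is small for our $q$. Appendix~\ref{app:audit} gives the details.
\end{proof}

\section{The Optimal Transient in Switching Control}

\subsection{Main algorithm and guarantees}\label{sec:upper}
An audit inflates the state, so we can afford only a few. Moreover, a destabilizing controller need not fail in a given episode. We therefore run randomly chosen candidates, and audit only when failures become frequent. For $\delta\in(0,1/2]$, set
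\[
\nu=\lceil2\log_2(2\Lambda)\rceil,\quad b=\lceil\log_2(2N/\delta)\rceil,\quad m=\nu b,\quad R=\lceil6\nu\log N\rceil+1 .
\]

\begin{algorithm}[ht]
\caption{Switching control with audits}\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets[N]$.
\While{$S\neq\emptyset$}
\State Run $m$ trials, drawing each controller independently and uniformly from $S$.
\State Remove from $S$ the controllers whose trials failed.
\If{more than $b$ trials failed}
\State Audit each of the $m$ trials at level $\delta/(2mR)$, and remove all flagged controllers.
\EndIf
\EndWhile
\State Apply zero input from now on.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:bounded} and~\ref{as:stable} hold, and put $\tau=D^{1-1/(2h)}\log^4(N/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} achieves all of the following:
\begin{enumerate}[label=(\roman*)]
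\item $\sup_t(\norm{x_t}+\norm{u_t})\le\exp(O(\tau))$;
\item $\norm{x_t}\le(N/\delta)^{O(1)}$ at all but $O(\tau)$ times $t$;
\item $\limsup_{t\to\infty}\norm{x_t}=O(1)$.
\end{enumerate}
\end{theorem}

If $N$ is polynomial in $D$, then $\tau=o(D)$ for fixed $\delta$. The large excursions thus last fewer steps in total than are needed to try each controller once, or to excite each input direction once. The supervisor accesses the controllers only by simulating them, and its work per step is polynomial.

\begin{proof}[Proof sketch]
If few trials of a block fail, the monitor contracts. If many fail, then with high probability a constant fraction of $S$ fails in one of the recorded episodes, and the audit removes that fraction. The second case can occur only $O(\log N)$ times. See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The theorem covers the Gaussian disturbances of~\cite{SJ24} on any finite horizon. Condition on the disturbances, and divide all signals by a high-probability bound on their norms. The bounds on the state are multiplied by this number, and $\tau$ does not change.
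\end{remark}

\subsection{A lower bound for all supervisors}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix an integer $n\ge6$. Let $L\ge3$, $H\ge4n+\log20/\log(1/\rho)$, $\lambda=\min\{2,1/\rho\}$ and $T=\lfloor N^{1-5/n}\rfloor$. For large $N$, there are $N$ static gains with $d_u=(n+1)N$, and a random plant with $C=I$ and no disturbances, with the following property. Under any supervisor, with probability $1-o(1)$, Assumptions~\ref{as:bounded} and~\ref{as:stable} hold and
\[
\norm{x_T}\ge\lambda^T/2 .
\]
The term $o(1)$ tends to zero as $N\to\infty$, uniformly over supervisors.
\end{theorem}

\begin{proof}[Proof sketch]
The plant has somewhat more than $T$ unstable modes. Controller $j$ routes them through $n$ unknown rotations inside the plant, and applies its own rotation $O_j$ after each. For one $j$, the signal returns aligned so as to cancel these modes. In $T$ steps the supervisor learns each unknown rotation on a $T$-dimensional subspace. For most $j$, the known part of one rotation connects through $O_j$ to the known part of the next with amplitude about $\sqrt{T/N}$. After $n$ stages, the evidence of alignment is too weak to detect. Appendix~\ref{app:lower} proves this by a change of measure.
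\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $H$ we have $2h<9H$. So Theorem~\ref{thm:upper} with $\delta=1/2$ gives the upper bound once $D$ is large.

For the lower bound, take $n=\lfloor(H-\log20/\log(1/\rho))/4\rfloor$. For large $H$ we have $n\ge6$ and $5/n<21/H$. Apply Theorem~\ref{thm:lower} with $\lfloor D/(n+1)\rfloor$ controllers. Repeat controllers and add inactive inputs to reach $N$ and $d_u$. By averaging, every supervisor has an admissible plant on which $\norm{x_T}\ge\lambda^T/2$ with probability above $1/2$. For large $D$, $\log(\lambda^T/2)\ge D^{1-21/H}$.
\end{proof}

\subsection{Implications for supervisory control}\label{sec:implications}
Call a supervisor \emph{purely switching} if each input is the output of one candidate driven by the measurements. The following elementary observation explains why the classical schemes pay an exponential price.

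\begin{proposition}
Let $L\ge2$ and $d_u\ge N$. The optimal transient is $\exp(\Theta(N))$ among deterministic supervisors, and also among randomized purely switching supervisors.
\end{proposition}
\begin{proof}
Running each candidate until its first failed trial keeps the monitor below $\Lambda^N\beta$ at episode boundaries, by Lemma~\ref{lem:monitor}. For the converse, take the scalar plant $x_{t+1}=2x_t+\theta^\top u_t$ with $y_t=x_t$ and $x_0=1$. Let $K_j=-2\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. Controller $j$ is deadbeat if $\theta^\top\mathbf e_j=1$.

Run a deterministic supervisor for $T=\lfloor N/2\rfloor$ steps against $\theta=0$, and let $P$ project onto the orthogonal complement of its inputs. Some $j\le N$ has $\norm{P\mathbf e_j}^2\ge1/2$. Then $\theta=P\mathbf e_j/\norm{P\mathbf e_j}^2$ is admissible and produces the same trajectory, so $x_T=2^T$.

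Against a purely switching supervisor, take $\theta=\mathbf e_j$ with $j$ uniform. With probability at least $2/3$, controller $j$ is not used in the first $T=\lfloor N/3\rfloor$ steps, and again $x_T=2^T$.
\end{proof}

The random input, which serves identification in~\cite{SJ24}, is therefore also necessary for a subexponential transient without models. On the other hand, once $H$ is large, Theorem~\ref{thm:lower} rules out a transient polynomial in $N$ for every method that uses only the controllers. The dwell time determines how far the exponent can be brought below one.

\section{Conclusion}
A list of $N$ linear controllers allows an unknown linear plant to be stabilized with a transient $\exp(N^{1-\Theta(1/H)})$, and no supervisor does better. We have not determined the constant in $\Theta(1/H)$, which our bounds place between $1/9$ and $21$. The results are asymptotic in $N$, and the hidden constants grow quickly with $H$. Our probes are also larger than the monitor by a factor of up to $O(D)$. It remains open whether exhaustive search can be beaten with inputs that stay comparable to the monitor.

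\appendix

\section{Proof of Lemma~\ref{lem:monitor}}\label{app:monitor}

\paragraph{Part (a).}
Put $\tilde x_t=(x_t,0)$. For arbitrary inputs,
\[
\tilde x_{t+1}-\widetilde A_\star\tilde x_t=(Bu_t+w_t-BK_\star Cx_t,\ -F_\star Cx_t).
\]
Since $\norm{Cx_t}\le\norm{y_t}+1$, this vector has norm at most $3L^2(\norm{\zeta_t}+1)$. Assumption~\ref{as:stable} and Cauchy--Schwarz give
\[
\norm{x_t}\le\kappa+3L^2\kappa\sum_{i<t}\rho^{\,t-1-i}(\norm{\zeta_i}+1)
\le\frac{4L^2\kappa}{1-\rho}(1+\sqrt{e_t})\le c_0s_t,
\qquad c_0=\frac{8L^2\kappa}{1-\rho}.
\]

\paragraph{Part (b).}
By linearity, $s_t\zeta^j=Z_jx_t+\omega_j$, where $\omega_j$ is the response to the disturbances in the episode. By Assumption~\ref{as:bounded}, there is a constant $c_1\ge1$ with $\norm{Z_jx}_\rho\le c_1\norm x$ and $\norm{\omega_j}_\rho\le c_1$. Take $\beta=10c_1$ and $\Lambda=c_0c_1+2$. Then $f_j\le c_0c_1+0.1\le\Lambda-1$.

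Component $l$ of $Z_\star x$ has norm at most $3L^2\kappa\rho^l\norm x$. Hence, by~\eqref{eq:h},
\[
\norm{Z_\star x_t}_\rho\le3L^2\kappa\rho^{(h-1)/2}(1-\rho)^{-1/2}c_0s_t\le0.1\,s_t,
\]
and $f_\star\le0.2$.

\paragraph{Part (c).}
A trial of $j$ gives $e_{t+h}=\rho^he_t+f_j^2s_t^2$. Since $\rho^{h/2}\le0.1$, we have $\sqrt{e_{t+h}}\le(0.1+f_j)s_t$. Both claims follow. \qed

\section{Proof of Proposition~\ref{prop:audit}}\label{app:audit}

Fix $j$ and drop it from the notation. Put $r=1+D/q$. Condition on the history before a sweep. This fixes $\zeta$ and $(\bar y,\bar u)$, and both have norm $O(1)$ by Lemma~\ref{lem:monitor}(b).

\paragraph{Step 1: one round.}
By~\eqref{eq:probe}, $\hat G_{l,k}v_l=G_k(v_l+\Delta_l)+\theta_{l,k}$, where
\[
\Delta_l=\frac1q\sum_ggg^\top v_l-v_l,\qquad
\theta_{l,k}=\frac1q\sum_g\varepsilon_k(g)\,g^\top v_l .
\]
The vector $v_l$ and the span in line 5 are determined before the signs of round $l$ are drawn, and the span has dimension at most $D$. Let $\mu_l=\EE\norm{v_l}^2$. For every fixed $\phi$,
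\begin{equation}\label{eq:round}
\EE\inner\phi{\Delta_l}^2\le\frac{2\norm\phi^2\mu_l}q,\qquad
\EE\norm{\Delta_l}^2\le2r\mu_l,\qquad
\EE\norm{\theta_{l,k}}^2\lesssim\frac{\mu_l}q .
\end{equation}
The first two bounds are Lemma~\ref{lem:sketch}. The third uses convexity, the deterministic bound in~\eqref{eq:probe}, and $\EE(g^\top v_l)^2=\mu_l$. It requires no independence of the errors $\varepsilon_k(g)$.

\paragraph{Step 2: one sweep.}
Subtracting~\eqref{eq:counterfactual} from line 3 gives
\[
\hat y_l-y_l=\sum_{i<l}G_{l-i}(\hat u_i-u_i)+\sum_{i<l}(G_{l-i}\Delta_i+\theta_{i,l-i}).
\]
The controller is linear, so $\hat u-u$ is its response to $\hat y-y$. Solving forward in $l$, we obtain
\begin{equation}\label{eq:linear}
\hat\zeta-\zeta=\sum_i\Pi_i\Delta_i+\sum_{i,k}\Pi_{i,k}\theta_{i,k}.
\end{equation}
The matrices $\Pi_i,\Pi_{i,k}$ depend only on the plant and the controller, and have norm $O(1)$. Component $l$ of~\eqref{eq:linear} involves only the terms with $i<l$.

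Since $v_l=(\hat u_l-u_l)+(u_l-\bar u_l)$, equations~\eqref{eq:round} and~\eqref{eq:linear} give $\mu_l\lesssim1+r\sum_{i<l}\mu_i$. Thus $\mu_l\lesssim r^l$ for $l<h$. Using the same two equations again,
\begin{equation}\label{eq:sweep}
\EE\norm{\hat\zeta}_\rho^2\lesssim r^h,\qquad
\EE\inner\phi{\hat\zeta-\zeta}_\rho^2\lesssim\norm\phi_\rho^2\,\frac{r^{h-1}}q .
\end{equation}
These bounds hold given any history before the sweep, for any $\phi$ determined by that history.

\paragraph{Step 3: one audit.}
For consecutive sweeps $\hat\zeta$ and $\check\zeta$,
\[
\inner{\hat\zeta}{\check\zeta}_\rho-f^2=\inner\zeta{\hat\zeta-\zeta}_\rho+\inner{\hat\zeta}{\check\zeta-\zeta}_\rho .
\]
Apply~\eqref{eq:sweep} to the first sweep with $\phi=\zeta$, and to the second with $\phi=\hat\zeta$. The mean square of the left side is then $O(r^{2h-1}/q)$. For $c\ge1$ we have $r\le2D^{1/(2h)}$, so this is $O(1/c)$. Choose $c$ so that, by Markov's inequality, the error exceeds $0.05$ with conditional probability at most $1/4$.

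By the Azuma--Hoeffding inequality, the median of $I$ such estimates has error above $0.05$ with probability at most $e^{-I/8}\le\delta'/N$. Take a union bound over $j$. Since $f_\star^2\le0.04$, while $f_j^2>0.16$ for a failing controller, the flags are as claimed.

Finally, the audit uses $2hqI$ probes. As $\norm g\le\sqrt D$, each multiplies the monitor by at most $O(\sqrt{qD})=O(D)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Call one pass through the while loop a \emph{block}. It is an \emph{alarm} if it triggers audits, and is \emph{quiet} otherwise.

\paragraph{Step 1: there are few alarms.}
Put $p=1/(6\nu)$. Call a trial \emph{crowded} if at least $p|S|$ members of $S$ fail in its episode. The disturbances are fixed, so this property is determined before the controller is drawn. Given the past, a trial is therefore an uncrowded failure with probability at most $p$.

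Every block that contains a failure shrinks $S$, so there are at most $N$ such blocks. The first failure in the $i$th of them is a stopping time. Given the history up to that time, the probability that $b$ later trials of the same block are uncrowded failures is at most
\[
\binom mbp^b\le(e\nu p)^b\le2^{-b}\le\frac\delta{2N}.
\]
So, with probability at least $1-\delta/2$, every alarm contains a crowded trial. By Proposition~\ref{prop:audit}, with probability at least $1-\delta/2$, all audits in the first $R$ alarms are correct. Assume both events from now on.

Controller $\star$ never fails and is not flagged by these audits. Each of these alarms multiplies $|S|$ by at most $1-p$. Since $N(1-p)^R<1$, there are fewer than $R$ alarms, and $\star$ stays in $S$ forever.

\paragraph{Step 2: growth of the monitor.}
For $t\le t'\le t+h$ we have $e_{t'}\le\rho^{-h}e_{t+h}$. Also $\norm{u_t}\le s_{t+1}$ and $\norm{x_t}\lesssim s_t$. It thus suffices to bound the monitor at episode boundaries.

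A quiet block has at most $b$ failures, and $(2\Lambda)^b\le2^{m/2}$. By Lemma~\ref{lem:monitor}(c), it takes the monitor from $s$ to at most
\[
\max\{\Lambda^b2^{-(m-b)}s,\ \Lambda^b\beta\}\le\max\{2^{-m/2}s,\ 2^{m/2}\beta\}.
\]
Inside the block, the monitor is at most $\Lambda^ms=(N/\delta)^{O(1)}s$.

Consider the potential $\psi=\max\{0,\log(s/(2^{m/2}\beta))\}$, which starts at zero. A quiet block either ends with $\psi=0$ or lowers $\psi$ by at least $(m/2)\log2$. The alarms together contain
\[
O(Rmq\log(N/\delta))=O(q\log^3(N/\delta))
\]
episodes, and each raises $\psi$ by $O(\log N)$. The total increase due to alarms is therefore $O(\tau)$. This proves (i).

It also shows that at most $R+O(\tau/m)$ quiet blocks start with $\psi>0$. These blocks and the alarms occupy $O(\tau)$ steps, which proves (ii). After the last failure, the monitor at episode boundaries falls to $\beta$ and stays there, which proves (iii). \qed

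\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $n$ is fixed and $N\to\infty$. Put
\[
k=T\lceil\log N\rceil,\qquad\alpha=N^{-5/(2n)}\log N .
\]
We will use that
\begin{equation}\label{eq:scales}
T=o(k),\qquad k=o(N),\qquad N\alpha^2\ge T\log^2N,\qquad N^2(4\alpha)^n=o(1).
\end{equation}

\paragraph{Step 1: choice of the rotations.}
We claim that there are orthogonal $N\times N$ matrices $O_1,\dots,O_N$ such that a uniform $T$-frame $Y$ satisfies, with probability $1-o(1)$,
\begin{equation}\label{eq:spread}
\sum_{j=1}^N\norm{U^\top O_jY}^2\le400\,T\qquad\text{for all $T$-frames }U.
\end{equation}

Let $X_1,\dots,X_N$ be independent $N\times T$ matrices with independent $\mathcal N(0,1/N)$ entries. For $U\in\RR^{N\times T}$, define the seminorm $F(U)=(\sum_j\norm{U^\top X_j}^2)^{1/2}$. Fix $U$ with $\norm U\le1$. Then $\EE\norm{U^\top X_j}^2\le(4T+1)/N$, so $\EE F(U)\le3\sqrt T$. Since $F(U)$ is $1$-Lipschitz in $(X_j)_j$,
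\[
\PP\big(F(U)>5\sqrt T\big)\le e^{-2NT}.
\]
The operator-norm unit ball has a $1/2$-net of size at most $5^{NT}$, and $\log5<2$. Hence $\sup_{\norm U\le1}F(U)\le10\sqrt T$ with probability $1-o(1)$.

With probability $1-o(1)$, we also have $\sigma_{\min}(X_j)\ge1/2$ for all $j$. The frames $X_j(X_j^\top X_j)^{-1/2}$ then satisfy~\eqref{eq:spread} in place of $O_jY$. These frames are independent and uniform. So are the frames $O_jY$ when the $O_j$ are independent and uniform. By Fubini's theorem, some fixed choice of the $O_j$ has the claimed property.

\paragraph{Step 2: the plant and the controllers.}
The state consists of $z^0,\dots,z^n\in\RR^k$ and $p^1,\dots,p^n\in\RR^N$. The input consists of $u^1,\dots,u^{n+1}\in\RR^N$. The dynamics are
\[
z^0_{t+1}=\lambda z^n_t+\Theta u^{n+1}_t,\qquad
z^l_{t+1}=\lambda z^{l-1}_t,\qquad
p^l_{t+1}=W_lu^l_t\qquad(1\le l\le n).
\]
Initially $z^0$ is the coordinate vector $\mathbf e_1$, and the rest of the state is zero. Fix a $k$-frame $V_1$. Controller $j$ is
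\[
u^1=\lambda V_1z^0,\qquad u^{l+1}=\lambda O_jp^l\qquad(1\le l\le n).
\]

Let $W_1,\dots,W_n$ be uniform orthogonal matrices, and let $\Theta_0\in\RR^{k\times N}$ have $\mathcal N(0,1/N)$ entries, all independent. The law $\PP_j$ of the plant is defined by
\begin{equation}\label{eq:plant}
V_{l+1}=O_jW_lV_l\quad(1\le l\le n),\qquad\Theta=\Theta_0-V_{n+1}^\top .
\end{equation}
The random plant of the theorem is drawn from $\PP_j$, with $j$ uniform in $[N]$.

We check the assumptions with $\star=j$. With probability $1-o(1)$ we have $\norm\Theta\le3$, and then Assumption~\ref{as:bounded} holds. The matrix $\widetilde A_j/\lambda$ maps the blocks $z^0,(z^1,p^1),\dots,(z^n,p^n)$ cyclically, each into the next. The map leaving $z^0$ has norm $\sqrt2$, the map entering $z^0$ has norm at most $\sqrt{10}$, and the other maps are isometries. Therefore
\[
\norm{\widetilde A_j^{\,t}}\le20\lambda^t\le20\rho^{\,t-4n}\qquad(0\le t\le2n).
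\]
A full cycle from $z^0$ equals $I+\Theta V_{n+1}=\Theta_0V_{n+1}$. This is a $k\times k$ matrix with independent $\mathcal N(0,1/N)$ entries, so its norm tends to zero in probability. Any $2n+1$ consecutive maps contain such a cycle. Hence $\norm{\widetilde A_j^{\,2n+1}}\le\rho^{2n+1}$ with probability $1-o(1)$. It follows that $\norm{\widetilde A_j^{\,t}}\le20\rho^{\,t-4n}\le\rho^{\,t-H}$ for all $t$.

\paragraph{Step 3: reduction to queries.}
By conditioning on its random choices, we may assume that the supervisor is deterministic. At each time $t<T$ and for each $l\le n+1$, add one unit vector to an orthonormal list, so that the span of the list contains $u^l_0,\dots,u^l_t$. Reveal the image of this vector under $W_l$, or under $\Theta$ if $l=n+1$. The answers so far determine $x_{t+1}$, so the queries are of the kind considered in Lemma~\ref{lem:adaptive}.

Let $U_1,\dots,U_{n+1}$ be the resulting $T$-frames, and put
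\[
Y_l=W_lU_l\quad(l\le n),\qquad Y=\Theta U_{n+1}.
\]
The \emph{transcript} $\mathcal T=(Y_1,\dots,Y_n,Y)$ determines all the $U_l$. One of the blocks $z^l_T$ lies in $\lambda^T\mathbf e_1+\mathrm{range}(Y)$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\frac1N\sum_j\PP_j(\mathcal A)=1-o(1),\qquad
\mathcal A=\{\mathrm{dist}(\mathbf e_1,\mathrm{range}(Y))\ge1/2\}.
\end{equation}

\paragraph{Step 4: a comparison experiment.}
Define $\PP'_j$ as in~\eqref{eq:plant}, but start the recursion from an independent uniform $k$-frame $V'_1$. Thus $V'_{l+1}=O_jW_lV'_l$ and $\Theta=\Theta_0-(V'_{n+1})^\top$. Under $\PP'_j$, the matrices $W_1,\dots,W_n,\Theta_0,V'_{n+1}$ are independent, and $V'_{n+1}$ is uniform. In particular, the law of $\mathcal T$ does not depend on $j$. Put
\[
\Phi_l=U_{l+1}^\top O_jY_l,\qquad M'_l=U_l^\top V'_l .
\]
Let $\mathcal G$ be the event that $\mathcal A$ holds, that $\norm Y_F\le\sqrt T$, and that all $\Phi_l$ ($l\le n$) and all $M'_l$ ($l\le n+1$) have norm at most $\alpha$. We show that
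\begin{equation}\label{eq:good}
\frac1N\sum_j\PP'_j(\mathcal G)=1-o(1).
\end{equation}

First condition on the $W_l$, and apply Lemma~\ref{lem:adaptive} to the single matrix obtained by stacking $\Theta_0$ and $(V'_{n+1})^\top$. Its product with $U_{n+1}$ has the law of its first $T$ columns. This has three consequences.
\begin{itemize}
\item The law of $Y$ is invariant under rotations of $\RR^k$, and $Y$ has rank at most $T$. The projection of $\mathbf e_1$ onto its range has expected squared norm at most $T/k$. So $\mathcal A$ has probability $1-o(1)$.
\item We have $\EE\norm Y_F^2=2kT/N=o(T)$.
\item The bound~\eqref{eq:corner} applies to $M'_{n+1}$, and is $o(1)$ by~\eqref{eq:scales} and the choice of $k$.
\end{itemize}

Next fix $l\le n$. Condition on $\Theta_0$, on $V'_{n+1}$, and on all $W_i$ with $i\ne l$. These determine $V'_{l+1}$, by running the recursion backward. By Lemma~\ref{lem:adaptive} applied to $W_l$, the frame $Y_l$ is uniform and independent of $V'_{l+1}$. Hence~\eqref{eq:corner} also applies to $M'_l=Y_l^\top O_j^\top V'_{l+1}$.

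Moreover, $Y_l$ satisfies~\eqref{eq:spread} with probability $1-o(1)$. For such a transcript, the fraction of indices $j$ with $\norm{\Phi_l}>\alpha$ is at most $400T/(N\alpha^2)=o(1)$. Since the law of $\mathcal T$ does not depend on $j$, this proves~\eqref{eq:good}.

\paragraph{Step 5: change of measure.}
Fix $j$. Let $\PP_0$ be the reference law in which $\Theta=\Theta_0$. Under $\PP_0$ and $\PP_j$, adjoin an independent uniform frame $V'_1$, which does not affect the plant. Put $M_l=U_l^\top V_l$ and $\varphi(X)=\exp(-N\norm X_F^2/2)$.

Given $W_1,\dots,W_n$, $V'_1$ and the earlier answers, the answer of $\Theta$ to a new query $u$ is Gaussian with covariance $I/N$. Its mean is $0$ under $\PP_0$, is $-V_{n+1}^\top u$ under $\PP_j$, and is $-(V'_{n+1})^\top u$ under $\PP'_j$. The laws of $(W_1,\dots,W_n,V'_1,\mathcal T)$ therefore satisfy
\begin{equation}\label{eq:density}
\frac{d\PP_j}{d\PP_0}=\frac{\varphi(Y+M_{n+1}^\top)}{\varphi(Y)},\qquad
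\frac{d\PP'_j}{d\PP_0}=\frac{\varphi(Y+(M'_{n+1})^\top)}{\varphi(Y)} .
\end{equation}

Now work under $\PP_0$, given $\mathcal T$. By Lemma~\ref{lem:adaptive}, the $W_l$ are independent, and each is uniform subject to $W_lU_l=Y_l$. The frame $V'_1$ is independent of them. Write $\Sigma(M)=(I-M^\top M)^{1/2}$. The polar decomposition gives
\[
(I-U_lU_l^\top)V'_l=Z_l\,\Sigma(M'_l),
\]
where $Z_l$ is a $k$-frame orthogonal to $U_l$, chosen as a function of $(U_l,V'_l)$. Put $Q_l=O_jW_lZ_l$. Given $\mathcal T,V'_1,W_1,\dots,W_{l-1}$, this is a uniform $k$-frame in the orthogonal complement of $O_jY_l$. So $Q_1,\dots,Q_n$ are independent given $\mathcal T$. We have $V'_{l+1}=O_jY_lM'_l+Q_l\Sigma(M'_l)$, and hence
\begin{equation}\label{eq:recursion}
M'_{l+1}=\Phi_lM'_l+\Psi_l\,\Sigma(M'_l),\qquad\Psi_l=U_{l+1}^\top Q_l .
\end{equation}

The same argument applies to the frames $V_l$. They obey the same recursion, driven by frames that have the same conditional law as $(Q_l)_l$. We couple the two recursions by defining
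\[
\hat V_1=V_1,\qquad\hat M_l=U_l^\top\hat V_l,\qquad\hat V_{l+1}=O_jY_l\hat M_l+Q_l\Sigma(\hat M_l).
\]
Each $\hat V_l$ is a frame, so $\norm{\hat M_l}\le1$. The $\hat M_l$ satisfy~\eqref{eq:recursion}, and they are functions of $(W_1,\dots,W_n,V'_1,\mathcal T)$. Under $\PP_0$, the pairs $(\mathcal T,\hat M_{n+1})$ and $(\mathcal T,M_{n+1})$ have the same law. Since $\mathcal A$ depends only on $\mathcal T$, equation~\eqref{eq:density} yields
\begin{equation}\label{eq:transfer}
\PP_j(\mathcal A)=\EE_0\!\left[\mathbf 1_{\mathcal A}\frac{\varphi(Y+\hat M_{n+1}^\top)}{\varphi(Y)}\right]
=\EE'_j\!\left[\mathbf 1_{\mathcal A}\frac{\varphi(Y+\hat M_{n+1}^\top)}{\varphi(Y+(M'_{n+1})^\top)}\right].
\end{equation}

\paragraph{Step 6: the recursion forgets its starting point.}
Assume $\mathcal G$, and let $N$ be so large that $\alpha\le1/6$. Solving~\eqref{eq:recursion} for $\Psi_l$ gives
\[
\norm{\Psi_l}\le\frac{\alpha+\alpha^2}{\sqrt{1-\alpha^2}}\le2\alpha .
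\]
Hence $\norm{\hat M_l}\le3\alpha\le1/2$ for $l\ge2$, and $\norm{\hat M_2-M'_2}\le4\alpha$.

The map $\Sigma$ is $1$-Lipschitz in operator norm on $\{\norm M\le1/2\}$. Indeed, $M\mapsto M^\top M$ is $1$-Lipschitz there. The power series of $\sqrt{1-x}$ shows that $X\mapsto(I-X)^{1/2}$ has Lipschitz constant at most $1/\sqrt3$ on $\{\norm X\le1/4\}$. So~\eqref{eq:recursion} gives
\[
\norm{\hat M_{l+1}-M'_{l+1}}\le3\alpha\norm{\hat M_l-M'_l}\qquad(l\ge2),
\]
and therefore $\norm{\hat M_{n+1}-M'_{n+1}}\le(4\alpha)^n$.

These matrices have $T$ rows, so their difference has Frobenius norm at most $\sqrt T(4\alpha)^n$. Each of $Y$, $\hat M_{n+1}$ and $M'_{n+1}$ has Frobenius norm at most $\sqrt T$. Thus, on $\mathcal G$,
\[
\left|\log\frac{\varphi(Y+\hat M_{n+1}^\top)}{\varphi(Y+(M'_{n+1})^\top)}\right|
\le\frac N2\cdot\sqrt T(4\alpha)^n\cdot4\sqrt T\le2N^2(4\alpha)^n=o(1).
\]
By~\eqref{eq:transfer}, $\PP_j(\mathcal A)\ge(1-o(1))\,\PP'_j(\mathcal G)$. Averaging over $j$ and using~\eqref{eq:good} proves~\eqref{eq:goal}. None of the error bounds depends on the supervisor. \qed

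\end{document}
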